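# The Exact Complexity of Potential Generalized Variational Inequalities without Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized variational inequalities on polyhedra whose mapping is the gradient of a convex function and has an arbitrary concave modulus of continuity $\omega$. Suppose that a solution lies within distance $R$ of the starting point. We show that, for $N$ above an absolute constant, the smallest residual which $N$ evaluations can guarantee in all dimensions equals, up to absolute factors,

$$\int_0^1\omega\big(RN^{-3/2}2^{-t\sqrt N}\big)\,dt .$$

This rate is attained by an interior proximal method with a line search, which uses $R$ but not $\omega$. The lower bound holds for randomized methods, even with function values and exact line searches. We also treat $M$-Lipschitz convex functions. For small $\varepsilon/M$ and $\delta/R$, the dimension-free cost of coming within distance $\delta$ of a point with a subgradient of norm at most $\varepsilon$ is of exact order $(M/\varepsilon)^2\log^2(R/\delta)$.

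**Key words:** Variational inequalities, interior-quadratic method, modulus of continuity, line search, oracle complexity.

**AMS Mathematics Subject Classification:** 65K10, 90C25, 90C60.

## 1 Introduction

Let $C:=\{x\in\mathbb R^n: Ax\le b\}$, where $A$ is a $p\times n$ matrix and $\operatorname{int}C=\{x: Ax<b\}$ is nonempty. We allow $p=0$, that is, $C=\mathbb R^n$. Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. The generalized variational inequality asks for $x^*\in C$ such that

$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\quad\forall x\in C.\tag{VIP}$$

We call the problem *potential* if $F=\nabla f$, where $f$ is convex and differentiable on an open convex set containing $C$. Extend $\varphi$ by $+\infty$ outside $C$ and put

$$T(x):=F(x)+\partial\varphi(x),\qquad \operatorname{res}(x):=\operatorname{dist}(0,T(x)).$$

Norms are Euclidean unless indicated otherwise. The inequality $\operatorname{res}(y)\le\varepsilon$ means that $y$ solves (VIP) exactly after a constant vector of norm at most $\varepsilon$ is added to $F$.

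Interior-quadratic proximal terms were developed by Auslender, Teboulle and Ben-Tiba [4]. Anh [2] applied an entropic term of this kind to (VIP) with monotone $F$, and proposed an exact line search in order to dispense with the Lipschitz condition. No rate is given there. This leaves two questions: how much does the loss of the Lipschitz condition cost, and how much can a line search recover? We answer both for potential problems, a class which contains the test problems of [2].

For a Hölder gradient, the optimal rate for *function values* is classical [8, 12, 13], and it is attained without knowledge of the exponent [15]. The residual is less well understood. For an $L$-Lipschitz gradient its optimal order is $LR/N^2$ (see [5, 9, 11]). For Hölder gradients, the regularization of [14] transfers the function value rate to the residual with a logarithmic loss. Residual bounds for Hölder monotone mappings can be found in [19].

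For Lipschitz convex functions, Davis and Drusvyatskiy [6] find near-stationary points with $\varepsilon^{-2}$ subgradients, up to logarithmic factors. Related upper and lower bounds are given in [10]. For noisy Lipschitz gradients, Foster et al. [7] prove a lower bound with one logarithm and an upper bound with three. Upper bounds with a squared logarithm have recently appeared for stochastic Lipschitz monotone equations [16, 18].

In this paper $F$ has an arbitrary concave modulus of continuity $\omega$, and a solution lies within a known distance $R$ of the starting point. Put

$$\Omega(N):=\int_0^1\omega\big(RN^{-3/2}2^{-t\sqrt N}\big)\,dt.\tag{1.1}$$

Thus $\Omega(N)$ is the average of $\omega$ over $\sqrt N$ consecutive binary scales. We prove three results.

* For potential problems and $N$ above an absolute constant, an interior proximal method reaches a residual $O(\Omega(N))$ with $N$ evaluations of $F$. It does not use $\omega$ (Theorem 3.6).
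* In sufficiently high dimension, no randomized method improves on $\Omega(N)$ by more than an absolute factor. This holds even if each call reveals $f$ and $F$ along a whole line (Theorem 4.6).
* For $M$-Lipschitz convex functions and small $\varepsilon/M$, $\delta/R$, the dimension-free complexity of finding a $(\delta,\varepsilon)$-near-stationary point is of exact order $(M/\varepsilon)^2\log^2(R/\delta)$ (Theorem 5.1).

To our knowledge, the rate (1.1) and the necessity of the squared logarithm for convex functions with exact subgradients are new. The main new ingredient is a convex function built on a binary tree (Lemma 4.2). Since the hard mappings are gradients, the lower bound applies to all monotone problems as well. The upper bound is proved only for potential problems. We count evaluations, assume that subproblems are solved exactly, and do not optimize constants.

Section 2 collects the facts we need about moduli and the interior-quadratic function. The algorithm is analyzed in Section 3, and the lower bound is proved in Section 4. Section 5 treats nonsmooth functions and gives examples.

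## 2 Preliminaries on moduli and the interior-quadratic function

We begin with the notion that replaces the Lipschitz condition.

**Definition 2.1** *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. The mapping $F$ has modulus $\omega$ on $C$ if*

$$\|F(x)-F(y)\|\le\omega(\|x-y\|)\quad\forall x,y\in C.$$

Every uniformly continuous mapping on a convex set has a modulus. In particular, so does every continuous mapping on a bounded polyhedron.

**Remark 2.2** By concavity,

$$\omega(qs)\le q\,\omega(s)\quad\forall q\ge1,\ s\ge0.\tag{2.1}$$

The function $\Omega$ is nonincreasing and tends to $0$. Restricting the integral for $\Omega(q^2N)$ to $[0,1/q]$ and using (2.1) gives $\Omega(q^2N)\ge q^{-4}\Omega(N)$. Hence

$$\Omega(N')\ge(N/N')^2\,\Omega(N)\quad\forall N'\ge N.\tag{2.2}$$

Let $l_i(x):=(b-Ax)_i$, and fix $\mu>0$ with $\mu\|A\|^2\le1/4$. For $y\in C$ and $x\in\operatorname{int}C$ define, with $0\ln0=0$,

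$$D(y,x):=\frac12\|y-x\|^2-\frac\mu2\|A(y-x)\|^2+\mu\sum_{i=1}^p l_i(x)\Big(l_i(y)\ln\frac{l_i(y)}{l_i(x)}-l_i(y)+l_i(x)\Big).$$

The entropic part is that of [2]. The quadratic part is adjusted so that the estimates hold in the Euclidean norm. The next lemma is a version of the basic inequality of [2, 4].

**Lemma 2.3** *Let $\chi:C\to\mathbb R$ be lower semicontinuous and strongly convex with constant $\gamma$. Let $x\in\operatorname{int}C$ and $\beta>0$. Then $\chi+\beta D(\cdot,x)$ has a unique minimizer $y$ on $C$. It lies in $\operatorname{int}C$, and*

$$\chi(y)+\frac{\beta+\gamma}2\|u-y\|^2\le\chi(u)+\frac\beta2\|u-x\|^2-\frac\beta4\|y-x\|^2\quad\forall u\in C.\tag{2.3}$$

**Proof.** The objective is lower semicontinuous and strongly convex, so $y$ exists and is unique. At a boundary point, the derivative of the entropic part in the direction of $x$ is $-\infty$. The difference quotients of the other terms are bounded above by convexity. Hence $y\in\operatorname{int}C$, and $-\beta\nabla_1D(y,x)\in\partial\chi(y)$.

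Put $\xi_i:=l_i(x)\ln(l_i(y)/l_i(x))-l_i(y)+l_i(x)$. The inequalities $1-1/t\le\ln t\le t-1$ give $\xi_i\le0$ and $-l_i(y)\xi_i\le(l_i(y)-l_i(x))^2$. Since $l_i(u)\ge0$,

$$\begin{aligned}\langle\nabla_1D(y,x),u-y\rangle&=\langle y-x,u-y\rangle+\mu\sum_i\xi_i\big(l_i(u)-l_i(y)\big)\\&\le\langle y-x,u-y\rangle+\tfrac14\|y-x\|^2\\&=\tfrac12\|u-x\|^2-\tfrac12\|u-y\|^2-\tfrac14\|y-x\|^2.\end{aligned}$$

Together with the subgradient inequality for the strongly convex function $\chi$ at $y$, this gives (2.3). □

The following lemma shows that the errors of successive proximal steps add up in squares.

**Lemma 2.4** *Let $T$ be monotone, $v\in T(u)$, $\lambda>0$ and $v':=(z-u')/\lambda\in T(u')$. Then*

$$\|v'\|^2\le\|v\|^2+\lambda^{-2}\|z-u\|^2.$$

**Proof.** Put $e:=(z-u)/\lambda$. Monotonicity gives $\langle v'-v,e-v'\rangle\ge0$, that is, $\|v'-\frac12(v+e)\|\le\frac12\|v-e\|$. By the parallelogram law,

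$$\|v'\|\le\tfrac12\big(\|v+e\|+\|v-e\|\big)\le\big(\|v\|^2+\|e\|^2\big)^{1/2}.\qquad\square$$

## 3 An interior-quadratic proximal linesearch method of optimal order

In this section $F=\nabla f$. For $z\in\operatorname{int}C$ and $\lambda>0$ put

$$\varphi_z:=\varphi+\frac1{2\lambda}\|\cdot-z\|^2,\qquad u(z,\lambda):=\operatorname*{argmin}_C\,(f+\varphi_z).$$

Then $(z-u(z,\lambda))/\lambda\in T(u(z,\lambda))$. We approximate $u(z,\lambda)$ by an accelerated interior scheme of the type introduced in [3]. The acceptance test is in the spirit of [15].

**Procedure 3.1** *The input is $z\in\operatorname{int}C$, $\lambda>0$, an integer $m\ge1$, $a>0$ and $\beta\ge1/\lambda$.*

Step 0. *Set $\bar x^0:=w^0:=z$, $t_k:=2/(k+1)$ and $\beta_k:=\beta+k(k+1)/\lambda$.*

Step 1. *For $k=1,\dots,m$ compute*

$$\begin{aligned}y^k&:=(1-t_k)\bar x^{k-1}+t_kw^{k-1},\\ w^k&:=\operatorname{argmin}\big\{2k\big(\langle F(y^k),w\rangle+\varphi_z(w)\big)+\beta_{k-1}D(w,w^{k-1}):\ w\in C\big\},\\ \bar x^k&:=(1-t_k)\bar x^{k-1}+t_kw^k.\end{aligned}$$

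Step 2. *Report success and return $w^m$ if*

$$\|F(\bar x^k)-F(y^k)\|\le a+\frac\beta{32}\|\bar x^k-y^k\|\quad\forall k=1,\dots,m.\tag{3.1}$$

*Otherwise report failure.*

The procedure uses $2m$ evaluations of $F$, all at interior points. By (2.1), it succeeds whenever $F$ has modulus $\omega$ and

$$\omega(32a/\beta)\le a.\tag{3.2}$$

**Lemma 3.2** *If Procedure 3.1 succeeds and $u:=u(z,\lambda)$, then*

$$\|w^m-u\|^2\le\frac{\lambda\beta}{m^2}\|z-u\|^2+\frac{32\lambda^2a^2}m.$$

*The same holds if $f$ is nonsmooth and $F(x)$ is any subgradient of $f$ at $x$.*

**Proof.** Put $\Psi:=f+\varphi_z$, $s:=\|\bar x^k-y^k\|$ and

$$E_k:=k(k+1)\big(\Psi(\bar x^k)-\Psi(u)\big)+\frac{\beta_k}2\|u-w^k\|^2.$$

The function $\Psi_k(x):=f(y^k)+\langle F(y^k),x-y^k\rangle+\varphi_z(x)$ is a minorant of $\Psi$, strongly convex with constant $1/\lambda$. By convexity of $f$ and (3.1),

$$\Psi(\bar x^k)-\Psi_k(\bar x^k)\le\langle F(\bar x^k)-F(y^k),\bar x^k-y^k\rangle\le as+\frac{\beta_{k-1}}{32}s^2.$$

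By convexity of $\Psi_k$,

$$k(k+1)\Psi_k(\bar x^k)\le k(k-1)\Psi(\bar x^{k-1})+2k\Psi_k(w^k).$$

Lemma 2.3 with $\chi=2k\Psi_k$ gives

$$2k\Psi_k(w^k)+\frac{\beta_k}2\|u-w^k\|^2\le2k\Psi(u)+\frac{\beta_{k-1}}2\|u-w^{k-1}\|^2-\frac{\beta_{k-1}}4\|w^k-w^{k-1}\|^2.$$

Since $\|w^k-w^{k-1}\|=(k+1)s/2$, these three inequalities yield

$$E_k-E_{k-1}\le k(k+1)\Big(as-\frac{\beta_{k-1}}{32}s^2\Big)\le\frac{8k(k+1)a^2}{\beta_{k-1}}\le16\lambda a^2.$$

In the last step we used $\lambda\beta_{k-1}\ge1+k(k-1)\ge k(k+1)/2$. Now sum over $k$, and note that $E_0=\frac\beta2\|z-u\|^2$ and $E_m\ge\frac{m^2}{2\lambda}\|w^m-u\|^2$. □

The outer loop doubles the weight of the proximal term at each stage, as in recursive regularization [1, 6, 11]. The line search selects the length of each stage, and with it the step sizes.

**Algorithm 3.3** Step 0. *Take $x^0\in\operatorname{int}C$, $R>0$ and $\varepsilon>0$. Set $\eta:=\varepsilon/120$ and $K:=64$.*

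Step 1. *Set $z^0:=x^0$ and $j:=0$.*

Step 2. *Set $\lambda_j:=2^{-j}R/\eta$. Try $m=K,2K,4K,\dots$ in turn, as follows.*

*If $m_0+\dots+m_{j-1}+m>10K^2$, double $K$ and return to Step 1. Otherwise run Procedure 3.1 with*

$$z=z^j,\qquad\lambda=\lambda_j,\qquad a=\frac{\eta m}K,\qquad\beta=\frac{m^3}{64K^2\lambda_j}.$$

*At the first success, set $m_j:=m$, let $z^{j+1}$ be the returned point and go to Step 3.*

Step 3. *If $j<4K-1$, increase $j$ by one and return to Step 2.*

Step 4. *With $z:=z^{4K}$ and $\lambda:=\lambda_{4K-1}$, compute*

$$y:=\operatorname{argmin}\Big\{\langle F(z),x\rangle+\varphi(x)+\frac1{2\lambda}\|x-z\|^2:\ x\in C\Big\},\qquad g:=\frac{z-y}\lambda+F(y)-F(z).$$

*If $\|g\|\le\varepsilon$, stop and return $y$. Otherwise double $K$ and return to Step 1.*

Note that $\lambda_j\beta\ge K/64\ge1$, as Procedure 3.1 requires. We call the work done with one value of $K$ a *round*. The stopping test certifies the accuracy.

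**Proposition 3.4** *If Algorithm 3.3 stops, then $\operatorname{res}(y)\le\varepsilon$.*

**Proof.** The optimality condition in Step 4 reads $(z-y)/\lambda-F(z)\in\partial\varphi(y)$. Hence $g\in T(y)$. □

The complexity estimate rests on the following property of a round.

**Lemma 3.5** *Suppose that $F$ has modulus $\omega$ and that (VIP) has a solution $x^*$ with $\|x^0-x^*\|\le R$. If a round starts with $2^{12}\Omega(K^2)\le\eta$, then the algorithm stops in this round.*

**Proof.** Put $\omega_i:=2^{11}\omega(2^{-i}RK^{-3})$. By (2.1), $\omega_i\le2^{12}\omega(2^{-t}RK^{-3})$ for $t\in[i,i+1]$. Hence

$$\sum_{i=0}^{K-1}\omega_i\le2^{12}K\,\Omega(K^2)\le K\eta,\qquad\text{and so}\qquad\omega_{K-1}\le\eta.\tag{3.3}$$

We first show that the round reaches Step 4. For $0\le q\le\log_2K$, let $n_q$ be the number of integers $i\ge0$ with $\omega_i>2^{-q}K\eta$. By (3.3), all these $i$ are smaller than $K$, we have $n_0=0$, and

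$$\sum_q2^{-q}n_q\le\sum_{i=0}^{K-1}\frac{2\omega_i}{K\eta}\le2.$$

For the trial length $m=2^{-q}K^2$ at stage $j$ we have

$$a=2^{-q}K\eta,\qquad 32a/\beta=2^{11}\,2^{2q-j}RK^{-3}.$$

By (2.1) and (3.2), this trial succeeds if $j\ge2q+n_q$. In particular, the length $K^2$ always succeeds.

Each trial length equals $K$ plus the sum of the lengths that failed before it at the same stage. So every trial length at stage $j$ is at most

$$\bar m_j:=K+\sum\{2^{-q}K^2:\ 1\le q\le\log_2K,\ j<2q+n_q\}.$$

Moreover,

$$\sum_{j=0}^{4K-1}\bar m_j\le4K^2+K^2\sum_q2^{-q}(2q+n_q)\le10K^2.$$

Therefore the round is not abandoned in Step 2.

Next we estimate the residuals. Put $u^j:=u(z^j,\lambda_j)$, $v^j:=(z^j-u^j)/\lambda_j\in T(u^j)$ and $V_j:=\|v^j\|^2+2048\eta^2$. Lemma 3.2 gives

$$\|z^{j+1}-u^j\|^2\le\lambda_j^2\,\frac{m_j}{64K^2}\,V_j.\tag{3.4}$$

Lemma 2.4, applied with $0\in T(x^*)$, gives $\|v^0\|\le\eta$. Applied with $v^j\in T(u^j)$ and $\lambda_{j+1}=\lambda_j/2$, it gives $V_{j+1}\le(1+m_j/(16K^2))V_j$. Hence $V_j\le2049e^{5/8}\eta^2\le4096\eta^2$. By (3.4), the last pair $u:=u^{4K-1}$, $v:=v^{4K-1}$ satisfies

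$$\|v\|\le64\eta,\qquad\|z-u\|\le26\lambda\eta.$$

Finally, $\lambda\eta=2^{1-4K}R\le2^{1-K}RK^{-3}$. By (3.3) and (2.1), it follows that $\omega(s)\le\eta$ for $s\le2^{11}\lambda\eta$. The proximal mapping of $\lambda\varphi$ is nonexpansive. It sends $z-\lambda F(z)$ to $y$ and $u-\lambda F(u)+\lambda v$ to $u$. Thus $\|y-u\|\le(26+1+64)\lambda\eta$, whence $\|y-z\|\le117\lambda\eta$ and $\|g\|\le118\eta\le\varepsilon$. □

**Theorem 3.6** *There are absolute constants $N_0$ and $c_1$ with the following property. Suppose that (VIP) is potential, that $F$ has modulus $\omega$ on $C$, and that a solution lies within distance $R$ of $x^0$. Then Algorithm 3.3 returns a point $y$ with $\operatorname{res}(y)\le\varepsilon$. It uses at most $N$ evaluations of $F$, for every $N\ge N_0$ such that $c_1\Omega(N)\le\varepsilon$.*

**Proof.** The trial lengths run at one stage sum to less than twice the last of them. So a round runs at most $20K^2$ inner iterations and uses at most $41K^2$ evaluations. All rounds up to the value $K$ together use at most $55K^2$ evaluations.

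Take $N_0:=55\cdot64^2$ and $c_1:=120\cdot2^{12}\cdot220^2$. Let $K$ be the largest power of two with $55K^2\le N$. Then $K^2>N/220$, and (2.2) gives $2^{12}\Omega(K^2)\le\eta$. The result follows from Lemma 3.5 and Proposition 3.4. An admissible $N$ exists because $\Omega(N)\to0$. □

## 4 A lower bound for all linesearch methods

We now take $\varphi=0$ and $x^0=0$. To cover every line search, exact or not, we give the method much more information than Algorithm 3.3 uses.

**Definition 4.1** *A method with $N$ line calls is a measurable, possibly randomized, rule defined in every dimension $n$. It chooses $N$ affine lines in $\mathbb R^n$ one after another. After each choice it receives the values of $f$ and $\nabla f$ at all points of the line. It then returns a point $\hat x$.*

As in [8, 13], the hard function will be assembled from smoothed maxima of affine functions, and each call will reveal one new direction. The difficulty is to keep the gradient large over many scales while also keeping it bounded. The following construction does this.

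Let $d$ be a power of two. The *dyadic intervals* are $\{1,\dots,d\}$ and the sets obtained from it by repeated halving. Write $I'$ and $I''$ for the left and right halves of $I$. For $g\in\mathbb R^d_+$ and $c\in[0,1]$, put $g(I):=\sum_{i\in I}g_i$ and

$$H_I(g,c):=\frac13\Big[1+\big(c-g(I)\big)_++H_{I'}\big(g,H_{I''}(g,c)\big)\Big].\tag{4.1}$$

The last term is omitted when $I$ is a singleton. Define

$$h(g):=H_{\{1,\dots,d\}}(g,1).$$

Call a dyadic interval $I$ *heavy* for $g$ if $g(I)>1/6$. Let $\nu_i(g)$ be the number of heavy intervals which meet $\{1,\dots,i\}$. We write $e_i$ for the unit vectors and $P_k$ for the projection which sets all coordinates after the $k$-th to zero.

**Lemma 4.2** *(i) The function $h$ is convex, nonincreasing in each coordinate, and $1$-Lipschitz for the norm $\|\cdot\|_1$.*

*(ii) On the set $\{g\in\mathbb R_+^d: g_i\ge1\}$, the value $h(g)$ depends only on $g_1,\dots,g_{i-1}$.*

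*(iii) If $\|g\|\le1/6$, then $h(g)-h(g+e_i)\ge\frac1{18}\,9^{-\nu_i(g)}$ for every $i$.*

**Proof.** All arguments are by induction on the length of $I$.

(i) By (4.1), $H_I$ takes values in $[1/3,1]$ and involves only the coordinates in $I$. It is nondecreasing in $c$, nonincreasing in $g$, and satisfies

$$|H_I(g,c)-H_I(\tilde g,\tilde c)|\le|c-\tilde c|+\sum_{i\in I}|g_i-\tilde g_i|.$$

It is jointly convex, because in (4.1) a convex function is substituted into an argument in which the convex function $H_{I'}$ is nondecreasing.

(ii) We claim that if $i\in I$ and $g_i\ge1$, then $H_I(g,c)$ depends only on $g_1,\dots,g_{i-1}$, and not on $c$. The term $(c-g(I))_+$ vanishes, which settles the case of a singleton. If $i\in I'$, apply the claim to $H_{I'}$. If $i\in I''$, apply it to $H_{I''}$ and note that all indices of $I'$ precede $i$.

(iii) No singleton is heavy. Let $\nu(I)$ be the number of heavy intervals contained in $I$. We first show that

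$$H_I(g,c)-H_I(g,\tilde c)\ge3^{-1-2\nu(I)}(c-\tilde c)\qquad\text{for }\tfrac13\le\tilde c\le c\le1.\tag{4.2}$$

If $I$ is not heavy, the second term of (4.1) contributes $(c-\tilde c)/3$. If $I$ is heavy, the third term contributes at least

$$\tfrac13\cdot3^{-1-2\nu(I')}\cdot3^{-1-2\nu(I'')}(c-\tilde c),$$

and $\nu(I)=1+\nu(I')+\nu(I'')$. In both cases the remaining contribution is nonnegative. This proves (4.2).

Now let $\nu^*(I)$ count the heavy intervals contained in $I$ which meet $\{1,\dots,i\}$. We show that, for $i\in I$ and $c\in[1/3,1]$,

$$H_I(g,c)-H_I(g+e_i,c)\ge\tfrac1{18}\,9^{-\nu^*(I)}.\tag{4.3}$$

There are three cases.

* If $I$ is not heavy, the second term of (4.1) contributes at least $\frac13(\frac13-\frac16)=\frac1{18}$.
* If $I$ is heavy and $i\in I'$, the third term contributes at least $\frac13\cdot\frac1{18}9^{-\nu^*(I')}$, and $\nu^*(I)=1+\nu^*(I')$.
* If $I$ is heavy and $i\in I''$, then by (4.2) the third term contributes at least $\frac13\cdot3^{-1-2\nu(I')}\cdot\frac1{18}9^{-\nu^*(I'')}$, and $\nu^*(I)=1+\nu(I')+\nu^*(I'')$.

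This proves (4.3), and (iii) is the case $I=\{1,\dots,d\}$. □

Thus one unit coordinate makes all later coordinates irrelevant, while mass that is spread out costs only a constant factor for each heavy interval. We pass to a smoothed conjugate of $h$.

**Lemma 4.3** *For every $\sigma\in(0,1/2]$ there is a differentiable convex function $\psi_\sigma:\mathbb R^d\to\mathbb R$ such that, with $g(x):=-\nabla\psi_\sigma(x)$:*

*(a) $g(x)\ge0$, $\|g(x)\|\le7/6$ and $\|g(x)-g(x')\|\le\min\{2,\ 4d\|x-x'\|/\sigma\}$;*

*(b) $g_l(x)=0$ whenever $x_l>2$;*

*(c) if $0\le k<d$ and $|x_l|<\sigma/(2d)$ for all $l>k$, then $\psi_\sigma(x)=\psi_\sigma(P_{k+1}x)$;*

*(d) if $\|g(x)\|\le1/6$ and $x_i\le2\sigma$, then $\nu_i(g(x))\ge\log_9\frac1{108\sigma}$.*

**Proof.** Put $\kappa:=\sigma/d$ and $e_{d+1}:=0$. For $v\in\mathbb R^d_+$ with $\|v\|\le1/6$, and $1\le i\le d+1$, let

$$\Phi_{v,i}(y):=-h(v+e_i)-\langle v+e_i,y\rangle-\kappa(\|v\|_1+2i),\qquad\Phi:=\max_{v,i}\Phi_{v,i}.$$

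The index set is compact. Hence $-\partial\Phi(y)$ is the convex hull of the vectors $v+e_i$ over the pairs $(v,i)$ which are active at $y$. Let $\psi_\sigma$ be the Moreau envelope

$$\psi_\sigma(x):=\min_y\Big\{\Phi(y)+\frac2\kappa\|y-x\|^2\Big\}.$$

Its gradient is $(4/\kappa)$-Lipschitz, and the minimum is attained at

$$y=x+\frac\kappa4g(x),\qquad\text{with}\quad g(x)\in-\partial\Phi(y).\tag{4.4}$$

This gives (a), since two nonnegative vectors of norm at most $7/6$ are at distance less than $2$.

(b) Here $y_l>2$. Suppose that an active pair has $t:=(v+e_i)_l>0$. Replace $v_l$ by $0$ and, if $i=l$, replace $i$ by $d+1$. The linear term of $\Phi_{v,i}(y)$ gains more than $2t$. The term $-h$ loses at most $t$. The last term can lose only if $i=l$, and then it loses at most $2\kappa d\le1\le t$. So the pair was not active.

(c) Let $|y_l|<\kappa$ for all $l>k$. Compare a pair $(v,i)$ with $(P_kv,i')$, where $i':=\min\{i,k+1\}$. By Lemma 4.2 (ii) and (i),

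$$h(P_kv+e_{i'})=h(v+e_i+e_{i'})\le h(v+e_i).$$

With $y_{d+1}:=0$, it follows that

$$\Phi_{P_kv,i'}(y)-\Phi_{v,i}(y)\ge\sum_{l>k}v_l(y_l+\kappa)+\big(y_i-y_{i'}+2\kappa(i-i')\big)\ge0.$$

So, on this set of points $y$, the value $\Phi(y)$ depends only on $y_1,\dots,y_{k+1}$. By (4.4), the minimum defining $\psi_\sigma$ may be restricted to $\|y-x\|\le\kappa/2$. This gives (c).

(d) Write $g:=g(x)$ as a convex combination of vectors active at the point $y$ of (4.4). By convexity of $h$,

$$\Phi(y)\le-h(g)-\langle g,y\rangle.$$

Since $\|g\|\le1/6$, the pair $(g,i)$ is admissible, and so $\Phi_{g,i}(y)\le\Phi(y)$. Therefore

$$h(g)-h(g+e_i)\le y_i+\kappa(\|g\|_1+2i)\le x_i+4\kappa d\le6\sigma.$$

Now apply Lemma 4.2 (iii). □

A vector of small norm has few heavy intervals. Below, $g_W$ is the restriction of $g$ to $W$.

**Lemma 4.4** *Let $g\in\mathbb R^d_+$.*

*(i) A set $W$ of indices contains at most $24\sqrt{|W|}\,\|g_W\|$ heavy intervals.*

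*(ii) The number of heavy intervals containing a given index is at most the number of integers $q\ge0$ with $2^{q/2}<6\sqrt d\,\|g\|$.*

**Proof.** A heavy interval satisfies $36|I|\,\|g_I\|^2>1$. Taking $|I|=2^{-q}d$ gives (ii). Dyadic intervals of a given length $\ell$ are disjoint, so $W$ contains at most $\min\{|W|/\ell,\ 36\ell\|g_W\|^2\}$ heavy ones. The sum over dyadic $\ell$ splits into two geometric sums with ratio $2$, whose terms are at most $6\sqrt{|W|}\,\|g_W\|$. This gives (i). □

The next lemma adapts the random rotation argument of [5, 17] to line calls.

**Lemma 4.5** *Let $f_0:\mathbb R^d\to\mathbb R$ be convex and differentiable, with $\|\nabla f_0\|\le\Lambda$ and a minimizer of norm at most $\rho$. Suppose that, for some $\tau>0$ and all $0\le k<d$,*

$$f_0(x)=f_0(P_{k+1}x)\quad\text{whenever }|x_l|<\tau\text{ for all }l>k.\tag{4.5}$$

*To each $n\times d$ matrix $U$ with orthonormal columns $u_1,\dots,u_d$ one can assign a differentiable convex function $f_U$ on $\mathbb R^n$, with a minimizer of norm at most $\rho$, so that:*

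*(a) $\frac12\|\nabla f_0(U^Tx)\|\le\|\nabla f_U(x)\|\le2\Lambda$, and $\nabla f_U(x)=2\Lambda x/\|x\|$ if $\|x\|\ge11\rho$;*

*(b) $\|\nabla f_U(x)-\nabla f_U(x')\|\le\|\nabla f_0(U^Tx)-\nabla f_0(U^Tx')\|+7\Lambda\min\{1,\|x-x'\|/\rho\}$;*

*(c) for every method with $N<d$ line calls and every sufficiently large $n$, there is $U$ such that, with probability at least $3/4$, the output on $f_U$ satisfies*

$$\|\hat x\|>12\rho\qquad\text{or}\qquad|\langle u_l,\hat x\rangle|<\tau\quad\forall l>N.$$

**Proof.** Let $\theta(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Put

$$\tilde f(x):=f_0(U^Tx)-f_0(0),\qquad Q(x):=2\Lambda(\|x\|-5\rho),\qquad f_U:=Q+\Lambda\rho\,\theta\Big(\frac{\tilde f-Q}{\Lambda\rho}\Big).$$

The function $(s,t)\mapsto t+\theta(s-t)$ is convex and nondecreasing in both variables, so $f_U$ is convex. Since $|\tilde f(x)|\le\Lambda\|x\|$, we have $f_U=\tilde f$ for $\|x\|\le3\rho$ and $f_U=Q$ for $\|x\|\ge11\rho$. In particular, $f_U$ and $\tilde f$ have a common minimizer $x^*$ with $\|x^*\|\le\rho$. Moreover,

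$$\nabla f_U=\pi\nabla\tilde f+(1-\pi)w,\qquad\pi:=\theta'\Big(\frac{\tilde f-Q}{\Lambda\rho}\Big)\in[0,1],\qquad w(x):=\frac{2\Lambda x}{\max\{\|x\|,3\rho\}}.$$

The Lipschitz constants of $\pi$ and $w$ are at most $3/(2\rho)$ and $2\Lambda/(3\rho)$. Also $\|w\|\le2\Lambda$ and $\|\nabla\tilde f-w\|\le3\Lambda$. This gives (b) and all of (a) except its first inequality.

That inequality is clear for $\|x\|\le3\rho$. Let $\|x\|>3\rho$. By convexity,

$$\langle\nabla\tilde f(x),x\rangle\ge\langle\nabla\tilde f(x),x^*\rangle\ge-\tfrac13\|\nabla\tilde f(x)\|\,\|x\|.$$

With $s:=\pi\|\nabla\tilde f(x)\|$ and $t:=2\Lambda(1-\pi)$, we obtain

$$\|\nabla f_U(x)\|^2\ge s^2+t^2-\tfrac23st\ge\tfrac14(s+t)^2\ge\tfrac14\|\nabla\tilde f(x)\|^2.$$

To prove (c), draw $U$ uniformly at random. Define $f_U^k$ like $f_U$, with $f_0(P_kU^Tx)$ in place of $f_0(U^Tx)$. This function depends only on $u_1,\dots,u_k$. Consider the auxiliary run in which the $k$-th call is answered with $f_U^k$. In this run, let $L_k$ be the linear span of the $k$-th line, and let $L_{N+1}$ be the span of the output.

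The space $L_k$ has dimension at most two. It is determined by $u_1,\dots,u_{k-1}$ and the random choices of the method. Conditionally on these, each $u_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-d$. So its projection on $L_k$ has mean squared norm at most $2/(n-d)$. By Markov's inequality, for large $n$, with probability at least $3/4$ all these projections have norm less than $\tau/(12\rho)$.

On this event, $f_U^k$ and $f_U$ agree near every point $x$ of the $k$-th line. For $\|x\|\le12\rho$ this follows from (4.5), and for $\|x\|>12\rho$ both functions equal $Q$. Hence the auxiliary run is the true run, and its output has the stated property. Averaging over $U$ gives one matrix for which (c) holds. □

We can now prove that the rate of Theorem 3.6 cannot be improved.

**Theorem 4.6** *There is an absolute constant $c_2>0$ with the following property. Let $\omega$ be a modulus, $R>0$ and $N\ge1$. For every method with $N$ line calls and every sufficiently large $n$, there is a convex function $f$ on $\mathbb R^n$ such that $\nabla f$ has modulus $\omega$, $f$ has a minimizer of norm at most $R$, and*

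$$\|\nabla f(\hat x)\|\ge c_2\,\Omega(N)\quad\text{with probability at least }3/4.$$

*For this $f$ and $\varphi=0$, one has $\operatorname{res}=\|\nabla f\|$ on every polyhedron $C$ containing the ball of radius $11R$ about the origin.*

**Proof.** Let $d$ be the power of two with $N<d\le2N$. Put $s_0:=Rd^{-3/2}$ and $\bar\Omega:=\Omega(d)$. Then $\bar\Omega\le\omega(s_0)$, and $\bar\Omega\ge\Omega(N)/4$ by (2.2).

*Choice of scales.* Put $r_0:=2^{14}s_0$. For $j\ge1$ let

$$\alpha_j:=2^{-j}\omega(s_0),\qquad r_j:=\min\{s:\omega(s)=\alpha_j\},\qquad\ell_j:=\log_2(r_{j-1}/r_j).$$

By (2.1), $\ell_j\ge1$ for all $j$, and $\ell_1\ge15$. Let $J$ be the last index with $\alpha_J\ge\bar\Omega/4$, so that $\alpha_J<\bar\Omega/2$. Splitting the integral at the scales $r_j$ gives

$$\sqrt d\,\bar\Omega=\int_0^{\sqrt d}\omega(2^{-t}s_0)\,dt\le\sqrt d\,\alpha_J+\sum_{j=1}^J2\alpha_j\ell_j.$$

Hence $\sum_{j\le J}\alpha_j\ell_j\ge\sqrt d\,\bar\Omega/4$. Let $\mathcal J:=\{j\le J:\ell_j\ge14\}$, a set which contains $1$. The other indices contribute at most $14\sum_{j\ge2}\alpha_j=14\alpha_1\le\alpha_1\ell_1$. Therefore

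$$\sum_{j\in\mathcal J}\alpha_j\ell_j\ge\sqrt d\,\bar\Omega/8.\tag{4.6}$$

*The function.* With $\sigma_j:=r_j/r_{j-1}$, define

$$f_0(x):=\sum_{j\in\mathcal J}\alpha_j\,d\,r_{j-1}\,\psi_{\sigma_j}\Big(\frac x{d\,r_{j-1}}\Big),\qquad g^j(x):=-(\nabla\psi_{\sigma_j})\Big(\frac x{d\,r_{j-1}}\Big).$$

Then $G:=-\nabla f_0=\sum_{j\in\mathcal J}\alpha_jg^j$. By Lemma 4.3 (a), $\|G\|\le\Lambda:=2\omega(s_0)$. By (b), $G$ vanishes at $3dr_0(1,\dots,1)$, a point of norm $\rho:=3\cdot2^{14}R$. By (c), condition (4.5) holds with $\tau:=r_J/2$.

For $s:=\|x-x'\|>0$, Lemma 4.3 (a) also gives

$$\|G(x)-G(x')\|\le\sum_{j\in\mathcal J,\ r_j\le s}2\alpha_j+\sum_{j\in\mathcal J,\ r_j>s}\frac{4s\alpha_j}{r_j}\le12\,\omega(s).\tag{4.7}$$

Indeed, in the first sum $\alpha_j\le\omega(s)$, and the terms decrease geometrically. In the second sum $\alpha_j/r_j\le\omega(s)/s$. These quotients are nondecreasing in $j$ and at least double at each $j\in\mathcal J\setminus\{1\}$.

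*The size of the gradient.* We claim that

$$\|G(x)\|\ge\bar\Omega/6000\quad\text{whenever }x_d<\tau.\tag{4.8}$$

Fix such an $x$ and drop it from the notation. Componentwise, $0\le\alpha_jg^j\le G$. If $\|g^j\|>1/6$ for some $j\in\mathcal J$, then $\|G\|\ge\bar\Omega/24$. So assume that $\|g^j\|\le1/6$ for all $j\in\mathcal J$.

For $0\le j\le J$, let $i_j$ be the first index $i$ with $x_i\le2dr_j$. These indices exist because $x_d<\tau$, and $i_0\le\dots\le i_J$. Thus the sets $W_j:=\{i:i_{j-1}\le i<i_j\}$ are disjoint. For $j\in\mathcal J$, Lemma 4.3 (d) and $\ell_j\ge14$ give

$$\nu_{i_j}(g^j)\ge\frac{\ell_j-\log_2108}{\log_29}\ge\frac{\ell_j}7.$$

By Lemma 4.3 (b), $g^j$ vanishes before the index $i_{j-1}$. Hence each interval counted by $\nu_{i_j}(g^j)$ lies in $W_j$, or contains $i_{j-1}$, or contains $i_j$. By Lemma 4.4,

$$\frac{\alpha_j\ell_j}7\le24\sqrt{|W_j|}\,\|G_{W_j}\|+2\alpha_j\,\#\big\{q\ge0:\ \alpha_j<6\cdot2^{-q/2}\sqrt d\,\|G\|\big\}.$$

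Sum over $j\in\mathcal J$. For the first terms, use the Cauchy–Schwarz inequality. For the second terms, note that the numbers $\alpha_j$ below any level $X$ sum to at most $2X$. We obtain

$$\frac17\sum_{j\in\mathcal J}\alpha_j\ell_j\le24\Big(1+\sum_{q\ge0}2^{-q/2}\Big)\sqrt d\,\|G\|\le106\sqrt d\,\|G\|.$$

Together with (4.6), this proves (4.8).

*Conclusion.* Apply Lemma 4.5 to $f_0$. Since $\rho\ge s_0$, we have $\Lambda\min\{1,s/\rho\}\le2\omega(s)$. So, by (4.7), $\nabla f_U$ has modulus $26\omega$. Put $c:=\rho/R=3\cdot2^{14}$ and

$$f(x):=\frac{f_U(cx)}{26c^2}.$$

By (2.1), $\nabla f$ has modulus $\omega$, and $f$ has a minimizer of norm at most $R$. A method applied to $f$ is, after rescaling, a method applied to $f_U$. By Lemma 4.5 (a), (c) and (4.8), there is $U$ for which, with probability at least $3/4$,

$$\|\nabla f(\hat x)\|\ge\frac{\bar\Omega}{26c\cdot12000}\ge\frac{\Omega(N)}{26c\cdot48000}.$$

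Finally, let $C$ contain the ball of radius $11R$. At a boundary point $x$ of $C$, the vector $\nabla f(x)$ is a positive multiple of $x$. Every outer normal $\xi$ at $x$ satisfies $\langle\xi,x\rangle\ge0$. Hence $\operatorname{res}(x)=\|\nabla f(x)\|$ there, as at interior points. □

## 5 Nonsmooth problems and examples

Consider (VIP) with $F=0$ and $C=\mathbb R^n$, where $\varphi$ is now known only through its values and subgradients. Call $x$ *$(\delta,\varepsilon)$-near-stationary* if $\operatorname{res}(y)\le\varepsilon$ for some $y$ with $\|y-x\|\le\delta$. Call $x$ *$(\delta,\varepsilon)$-Goldstein stationary* if some convex combination of subgradients at points within distance $\delta$ of $x$ has norm at most $\varepsilon$. The first property implies the second.

**Theorem 5.1** *There is an absolute constant $c_3>0$ such that the following holds for $0<\varepsilon\le c_3M$ and $0<\delta\le c_3R$. Consider the $M$-Lipschitz convex functions, in all dimensions, which have a minimizer of norm at most $R$. The worst-case number of calls needed to find a $(\delta,\varepsilon)$-near-stationary point is, up to absolute factors,*

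$$\frac{M^2}{\varepsilon^2}\log^2\frac R\delta.$$

*The upper bound is attained by a deterministic method using one subgradient per call. The lower bound holds for randomized methods with line calls and success probability $1/2$. If $R/\delta\ge(M/\varepsilon)^5$, the same statements hold for Goldstein stationarity.*

**Proof.** For the upper bound put

$$J:=1+\lceil\log_2(R/\delta)\rceil,\qquad m:=\lceil700JM^2/\varepsilon^2\rceil,\qquad\lambda_j:=2^{1-j}R/\varepsilon.$$

Use Procedure 3.1 with $\varphi$ in the role of $f$ and with zero composite term. Start at $z^0=0$. For $j=0,\dots,J-1$, obtain $z^{j+1}$ from $z^j$ with the parameters $\lambda_j$, $m$, $a=2M$ and $\beta=1/\lambda_j$. The test (3.1) always holds.

Define $u^j$ and $v^j$ as in Lemma 3.5. Since $\|v^j\|\le M$, Lemma 3.2 gives $\|z^{j+1}-u^j\|^2\le129\lambda_j^2M^2/m$. By Lemma 2.4, $\|v^0\|\le\varepsilon/2$ and

$$\|v^{J-1}\|^2\le\frac{\varepsilon^2}4+\frac{516JM^2}m\le\varepsilon^2.$$

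Also $\|z^J-u^{J-1}\|\le\lambda_{J-1}\varepsilon/2\le\delta$. So $z^J$ is near-stationary, after at most $2Jm$ calls.

For the lower bound, let $\delta/R\le2^{-19}$ and $\sigma:=5\delta/R$. Let $d$ be a power of two with $2N\le d<4N$. Apply Lemma 4.5 to $f_0=\psi_\sigma$, with $\Lambda=2$, $\rho=3\sqrt d$ and $\tau=\sigma/(2d)$. Suppose that the event in part (c) occurs, and let

$$\|y-\hat x\|\le\rho\delta/R\le\sigma\sqrt{d/2}.$$

If $\|\hat x\|>12\rho$, then $\|\nabla f_U(y)\|=4$. Otherwise one of the at least $d/2$ indices $l>N$ satisfies $\langle u_l,y\rangle\le2\sigma$. Our bound on $\delta/R$ gives $\log_9\frac1{108\sigma}\ge\frac17\log_2(R/\delta)$. So Lemmas 4.3 (d), 4.4 (i) and 4.5 (a) show that, in both cases,

$$\|\nabla f_U(y)\|\ge\frac12\min\Big\{\frac16,\ \frac{\log_2(R/\delta)}{336\sqrt N}\Big\}.$$

The function $\varphi(x):=\frac{MR}{4\rho}f_U(\rho x/R)$ belongs to the class. If $\varepsilon<M/48$ and $\sqrt N<M\log_2(R/\delta)/(2688\varepsilon)$, the method fails on it with probability at least $3/4$.

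For Goldstein stationarity, apply Theorem 4.6 with $\omega(s)=\min\{M,\varepsilon s/\delta\}$. The resulting function is $M$-Lipschitz, and its gradient has norm at most $2\varepsilon$ at every Goldstein stationary point. Put $\ell:=\log_2(R/\delta)$, and suppose that $\sqrt N\le\gamma\ell M/\varepsilon$ with $\gamma\le1$. If $R/\delta\ge(M/\varepsilon)^5$ and $c_3$ is small, then

$$\log_2\frac{RN^{-3/2}}{M\delta/\varepsilon}\ge\frac\ell5-3\log_2\ell\ge\frac\ell{10}.$$

Hence $\Omega(N)\ge M\min\{1,\ell/(10\sqrt N)\}\ge\min\{M,\varepsilon/(10\gamma)\}$. For small absolute constants $\gamma$ and $c_3$, this gives $c_2\Omega(N)>2\varepsilon$. □

We close by evaluating (1.1) for some moduli. By Theorems 3.6 and 4.6, each entry of Table 1 is the optimal dimension-free residual for potential problems. In the first three rows the implied constants are absolute. In the last three rows $\omega$ and $R$ are fixed, the stated order of $\omega$ holds as $s\to0$, and $N\to\infty$.

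| $\omega(s)$ | Order of $\Omega(N)$ |
|---|---|
| $Ls$ | $LR/N^2$ |
| $Ls^\gamma$, $0<\gamma\le1$ | $LR^\gamma N^{-(1+3\gamma)/2}\min\{1/\gamma,\sqrt N\}$ |
| $\min\{M,Ls\}$, with $LR\ge2MN^{3/2}$ | $M\min\{1,\ N^{-1/2}\log(LR/(MN^{3/2}))\}$ |
| $(\log\frac1s)^{-\gamma}$, $\gamma>1$ | $N^{-1/2}(\log N)^{1-\gamma}$ |
| $(\log\frac1s)^{-1}$ | $N^{-1/2}\log N$ |
| $(\log\frac1s)^{-\gamma}$, $0<\gamma<1$ | $N^{-\gamma/2}$ |

Table 1. The optimal residual after $N$ evaluations.

Algorithm 3.3 attains all these rates without being told which case holds. Replacing each evaluation by an exact line search improves none of them by more than an absolute factor.
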